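# Exotic spheres and the limits of smoothing methods for generalized linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation method of Peng and Lin for the generalized linear complementarity problem (GLCP) needs smooth equations with nonsingular Jacobians. We ask whether some smoothing can provide them for every well-posed GLCP, that is, whenever the min-residual is a bijection. We construct a well-posed GLCP in seven variables for which every concave smoothing has a singular Jacobian near the solution, for all small values of the parameter. The same holds for the wider class of smoothings that are Jacobian consistent at the regular points of the residual. For this wider class, seven is the least possible dimension: in at most six variables, the class always contains a smoothing whose inverse Jacobians are uniformly bounded for small parameters. We also construct a compact eight-parameter family of well-posed GLCPs on which every smoothing with uniformly bounded error that depends continuously on the data, together with its Jacobian, is singular on the smoothing path of some member. Both examples come from exotic spheres, and the sizes of their matrices are not explicit.

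**Key words.** generalized linear complementarity problem – smoothing function – non-interior continuation method – Jacobian consistency – exotic sphere

## 1. Introduction

Let $N$ be a matrix with $n$ columns whose rows are grouped into blocks $N^i\in\Re^{m_i\times n}$, $i=1,\dots,n$, and let the vector $q$ be grouped in the same way. Write $N^i_j$ for the $j$th row of $N^i$, and put
$$N^i_0=e_i^T,\qquad q^i_0=0,\qquad W^i_j(x)=N^i_jx+q^i_j .$$
The generalized linear complementarity problem of Cottle and Dantzig [6] asks for a zero of the residual $H:\Re^n\to\Re^n$ given by
$$H_i(x)=\min_{0\le j\le m_i}W^i_j(x). \tag{1}$$
Peng and Lin [20] replace (1) by
$$H_i(x,t)=-t\ln\sum_{j=0}^{m_i}\exp\left(-W^i_j(x)/t\right),\qquad t>0, \tag{2}$$
and follow the smoothing path $H(x,t)=0$ by Newton steps. Their algorithm fails at a singular Jacobian, and its linear rate rests on a uniform bound for the inverse Jacobians. They obtain nonsingularity when $N$ is a vertical block $P_0$-matrix, and the uniform bound when it is a vertical block $P$-matrix [20, Lemmas 9 and 10]. The later methods of Qi and Liao [21] and of Fang, Han, Huang and Birbil [8] keep a hypothesis of $P_0$ type. The recent polynomial smoothing method in [7] concerns monotone problems.

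A problem can behave well without such a hypothesis. We call the GLCP *well posed* if $H$ is a bijection. It then has a unique solution and a global error bound. Invertibility is also what nonsmooth Newton methods such as Ralph's path search [22] require of their piecewise affine models. It is therefore natural to try to extend the results of [20] to all well-posed GLCPs, changing the smoothing function if necessary. We prove the following results about this extension, in the terminology of Sect. 2.

1. There is a well-posed GLCP in seven variables for which every *admissible* smoothing has singular Jacobians for all small $t$ (Theorem 1). Admissible means Jacobian consistent at the regular points of $H$, and all concave smoothings are admissible.
2. In at most six variables, every well-posed GLCP has an admissible smoothing with uniformly bounded inverse Jacobians for small $t$ (Theorem 2). With this smoothing and a small initial parameter, the algorithm of [20] converges globally and linearly.
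3. There is a compact family of well-posed GLCPs on which no smoothing with uniformly bounded error has only nonsingular zeros, if the smoothing and its Jacobian are continuous in the data (Theorem 3). Here we assume neither concavity nor consistency, and we allow additional variables.

It is known that the generalized Jacobian of a piecewise linear homeomorphism can contain singular matrices. Kummer [15] gave an example, and Grigoriev and Radchenko [10, Example 3] gave one with concave components. These examples defeat a sufficient condition, but they do not exclude a better choice of smoothing.

The topology that we use is classical. Milnor [17] found diffeomorphisms of $S^6$ that do not extend to the ball. Munkres [19] showed that such diffeomorphisms are the obstructions to smoothing a piecewise linear homeomorphism, and our proof of Theorem 2 follows his idea of working one stratum at a time. Kondo and Tanaka [13] relate exotic spheres to Clarke's nonsingularity condition. Campbell, D'Onofrio and Vítek [1] approximate piecewise affine homeomorphisms by diffeomorphisms, with derivative estimates, in dimensions three and four. Farrell and Ontaneda [9] survey the limits that exotic structures place on analytic methods in geometry.

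Our contribution is to realize these obstructions by GLCPs. In Theorem 1 this is done in the critical dimension itself, although the components of (1) must be concave. In Theorem 2 we obtain the global estimates in $t$ that a continuation method needs. We know of no earlier result that excludes all smoothing functions of these classes on well-posed GLCPs.

Section 2 contains definitions and the facts that we quote. The seven-variable example is built in Sect. 3, and Sect. 4 treats the lower dimensions. Section 5 deals with continuous dependence on the data. Some remarks close the paper.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Gradients are rows. The closed unit ball of $\Re^k$ is $D^k$, and its boundary is $S^{k-1}$. Smooth maps and diffeomorphisms are $C^\infty$. Homogeneous means positively homogeneous of degree one.

## 2. Preliminaries

**Definition 1.** *The GLCP is well posed if $H$ is a bijection of $\Re^n$.*

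In this case $H^{-1}$ is continuous and piecewise affine, hence Lipschitz. For $y\in\Re^n$ put
$$\tilde q^i_j=q^i_j+N^i_jy-y_i. \tag{3}$$
The residual of $(N,\tilde q)$ is $H(x+y)-y$. Thus well-posedness means that each of these shifted problems has exactly one solution. A vertical block $P$-matrix gives a unique solution for every $q$ [18], so it gives a well-posed GLCP.

Let $B(x)=\{(i,j):W^i_j(x)=H_i(x)\}$ be the active set at $x$. For a set $B$ of pairs, write $B^i=\{j:(i,j)\in B\}$. Let $\kappa(x)$ be the set of matrices whose $i$th row lies in $co\{N^i_j:j\in B^i(x)\}$ for each $i$. This convex hull is the superdifferential of the concave function $H_i$ at $x$.

**Definition 2.** *A point $x$, and its active set, are called regular if all matrices in $\kappa(x)$ are nonsingular. Otherwise they are called irregular.*

An active set contained in a regular one is regular. For a vertical block $P$-matrix every point is regular [20, Lemma 2].

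**Definition 3.** *A smoothing of $H$ is a family of $C^1$ maps $\Phi(\cdot,t):\Re^n\to\Re^n$, $t>0$, such that $\|\Phi(x,t)-H(x)\|\le ct$ for a constant $c$. It is*

*(1) concave, if each $\Phi_i(\cdot,t)$ is concave;*

*(2) consistent at $\bar x$, if $dist(\nabla_x\Phi(x,t),\kappa(\bar x))\to0$ as $(x,t)\to(\bar x,0)$;*

*(3) admissible, if it is consistent at every regular point;*

*(4) uniformly regular, if $\nabla_x\Phi(x,t)^{-1}$ exists and is bounded on $\Re^n\times(0,\bar t\,]$ for some $\bar t>0$.*

Condition (2) is the row-wise form of gradient consistency [4]; compare [5]. An admissible smoothing need not be consistent at irregular points, and so is free to repair them.

**Lemma 1.** [23, Theorem 24.5] *Let finite concave functions $g^r$ on $\Re^n$ converge pointwise to a finite concave function $g$. If $x^r\to x$ and $a^r\in\partial g^r(x^r)$, then $dist(a^r,\partial g(x))\to0$.*

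Consequently every concave smoothing is consistent at every point. This covers (2), its weighted versions, nested Chen–Mangasarian functions [3], and the usual mollifications of $H$.

**Example 1.** Let $n=2$, $q=0$ and $N^1=(7,-6)$, and let $N^2$ consist of two copies of $(6,-5)$. Then
$$H(x)=x+6\min\{0,x_1-x_2\}(1,1)^T,$$
which is a bijection. On the line $x_1=x_2$, both rows of $\nabla_xH(x,t)$ equal $(4,-3)$. So (2) can be singular for a well-posed problem. Here it suffices to delete the repeated row. In the example of Sect. 3, no choice of weights or of concave function helps.

We write $\Gamma_k=0$ if every diffeomorphism of $S^{k-1}$ extends to a diffeomorphism of $D^k$, and $\Gamma_k\ne0$ otherwise. We use the following facts.

**(T1)** $\Gamma_k=0$ for $k\le6$ and for $k=12$, while $\Gamma_k\ne0$ for $7\le k\le11$ [2,12,17,19]. See also [13, Remark 1.16].

**(T2)** An orientation-preserving diffeomorphism of a sphere is isotopic to one that is the identity on a given proper closed spherical cap. Whether it extends to the ball depends only on its isotopy class [11, Chap. 8].

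**(T3)** Let $D,D'\subset\Re^k$ be compact domains with smooth boundary. Suppose a homeomorphism of $\Re^k$ maps $D$ diffeomorphically onto $D'$, and does the same for their closed exteriors. Then it agrees with a diffeomorphism of $\Re^k$ outside any given neighborhood of $\partial D$ [11, Chap. 8, Theorem 1.9].

We also use Hadamard's theorem that a proper smooth map $\Re^n\to\Re^n$ with everywhere nonsingular Jacobian is a diffeomorphism. Finally, a *star body* is a set $\{ru:u\in S^{k-1},\,0\le r\le b(u)\}$ with $b$ smooth and positive. Reparametrizing the rays gives a diffeomorphism of $D^k$ onto this set that sends $u\in S^{k-1}$ to $b(u)u$.

## 3. A well-posed GLCP in seven variables

Call a map of $\Re^n$ *conic* if it is homogeneous and restricts to a diffeomorphism of $\Re^n\setminus\{0\}$. Call it *fillable* if it agrees outside a bounded set with a diffeomorphism of $\Re^n$. Compositions and inverses of fillable conic maps are fillable. We first show that concavity does not force a conic map to be fillable.

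**Lemma 2.** *Suppose $\Gamma_n\ne0$. Then there is a conic map $G$ of $\Re^n$ that is not fillable, has concave components, and satisfies $\nabla G(v_0)=I$ for some unit vector $v_0$.*

*Proof.* Let $f$ be a diffeomorphism of $S^{n-1}$ that does not extend to $D^n$. After composing with a reflection if necessary and applying (T2), we may assume that $f(u)=u$ whenever $u_1\le1/2$. Then $f$ preserves the set $\{u_1>1/2\}$. Put $\rho(u)=u_1/f_1(u)$ for $u_1>0$, and $\rho(u)=1$ for $u_1<1/2$. These definitions agree on their overlap, so $\rho$ is smooth and positive. The map
$$F(ru)=r\rho(u)f(u),\qquad r\ge0,\ u\in S^{n-1},$$
is conic, and $F_1(x)=x_1$.

Suppose that a diffeomorphism $\hat F$ agrees with $F$ outside a bounded set. For large $R$, it maps the star body with radial function $R/\rho$ onto the ball of radius $R$, and it sends $Ru/\rho(u)$ to $Rf(u)$. Parametrizing the star body by $D^n$ and dividing by $R$, we obtain an extension of $f$. Hence $F$ is not fillable.

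Now let $P(x)=(2x_1-\|x\|,x_2,\dots,x_n)^T$. The derivative of $P_1$ with respect to $x_1$ is at least $1$, so $P$ is conic. It is fillable: replace $\|x\|$ inside the unit ball so as to get a smooth function with gradient of norm at most $1$. For $\Lambda>0$ define
$$G_1(x)=2x_1-\|x\|,\qquad G_i(x)=F_i(P(x))+\Lambda(2x_1-\|x\|),\quad i\ge2. \tag{4}$$
Since $F_1(x)=x_1$, we have $G=A\circ F\circ P$ with $A$ linear and invertible. So $G$ is conic and not fillable.

At a unit vector $x$, the Hessian of the homogeneous function $F_i\circ P$ annihilates $x$, and the Hessian of $\|x\|$ is $I-xx^T$. Choose $\Lambda$ larger than the norms of the Hessians of all $F_i\circ P$ on $S^{n-1}$. Then every $G_i$ has a negative semidefinite Hessian away from the origin. It is concave on each segment that misses the origin, and hence everywhere by continuity.

Finally, let $M=\nabla G(e_1)$ and replace $G$ by $G\circ M^{-1}$. All the properties are preserved, and the Jacobian at $v_0=Me_1/\|Me_1\|$ becomes $I$. □

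Fix such a map $G$. Let $\mu>0$ be the minimum, over $x\ne0$, of the least singular value of $\nabla G(x)$.

**Lemma 3.** *Let $\Psi:\Re^n\to\Re^n$ be a $C^1$ map with*
$$\|\Psi(x)-G(x)\|\le\mu/4,\qquad\|\nabla\Psi(x)-\nabla G(x)\|\le\mu/4\qquad\text{for }1\le\|x\|\le2. \tag{5}$$
*Then $\nabla\Psi$ is singular at some point of $D^n$.*

*Proof.* Assume the contrary. Take a smooth function $\chi$ with values in $[0,1]$ that equals $1$ near $D^n$, is supported in $\{\|x\|<2\}$, and has $\|\nabla\chi\|\le2$. Put $\hat G=\chi\Psi+(1-\chi)G$. By (5), $\|\nabla\hat G-\nabla G\|\le3\mu/4$ on the annulus, so $\nabla\hat G$ is nonsingular everywhere. This remains true when $\Psi$ is replaced by a smooth map that is sufficiently $C^1$-close to it on $\{\|x\|\le2\}$. Then $\hat G$ is smooth and proper, so it is a diffeomorphism. It equals $G$ for $\|x\|\ge2$, which contradicts Lemma 2. □

**Theorem 1.** *Suppose $\Gamma_n\ne0$, for instance $n=7$. For suitable $m_1,\dots,m_n$ there is a nonempty open set of matrices $N$ for which the GLCP with $q=0$ has the following properties.*

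*(i) It is well posed, its solution is $0$, and every $x\ne0$ is regular.*

*(ii) For every admissible smoothing $\Phi$, every $r>0$ and all sufficiently small $t$, the matrix $\nabla_x\Phi(x,t)$ is singular at some $x$ with $\|x\|\le r$.*

*Proof.* There is a $\delta\in(0,\mu/16)$ such that every residual with $q=0$ and
$$\max_{\|x\|=1}\|H(x)-G(x)\|<\delta \tag{6}$$
also satisfies
$$\|M-\nabla G(x)\|\le\mu/16\qquad\text{for all }x\ne0,\ M\in\kappa(x). \tag{7}$$
Otherwise a sequence of residuals would converge pointwise to $G$ while violating (7) along a convergent sequence of unit vectors. Lemma 1 excludes this.

For fixed block sizes, (6) is an open condition on $N$. To see that it can be met, take a finite set $V\subset S^{n-1}$, and let the rows of $N^i$ be $\nabla G_i(v)$, $v\in V$. The additional row $N^i_0=e_i^T=\nabla G_i(v_0)$ is of the same kind. Concavity and homogeneity give $G_i(x)\le\nabla G_i(v)x$, with equality at $x=v$. Hence $H=G$ on $V$. Both maps have Lipschitz constants independent of $V$, so (6) holds when $V$ is dense enough.

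Now assume (6). By (7), every $x\ne0$ is regular, and $H-G$ has Lipschitz constant at most $\mu/16$. The map $G^{-1}$ has Lipschitz constant at most $1/\mu$. Thus $H\circ G^{-1}$ is the identity plus a contraction, and so it is a bijection. This proves (i).

For (ii), put $\Psi(x)=\Phi(rx,t)/r$. On the annulus $1\le\|x\|\le2$ we have $\|\Psi-G\|\le ct/r+2\delta$. The smoothing is consistent at each nonzero point. By (7) and compactness of the annulus,
$$\limsup_{t\to0}\ \max_{1\le\|x\|\le2}\|\nabla_x\Phi(rx,t)-\nabla G(x)\|\le\mu/16 .$$
So (5) holds for all small $t$, and Lemma 3 applies. □

For smoothing functions of the usual form, the singular point can be placed on the smoothing path. Let $\varphi_i:\Re^{m_i+1}\to\Re$ be concave and $C^1$, with $\varphi_i(z)-\min_jz_j$ bounded, and put
$$\Phi^q_i(x,t)=t\,\varphi_i\left(W^i_0(x)/t,\dots,W^i_{m_i}(x)/t\right). \tag{8}$$

**Corollary 1.** *For each $n\ge7$ there is a rational matrix $N$ with $n$ columns that has the following property. For every choice of the functions $\varphi_i$ and every $t>0$, there are $q$ and $x$ such that the GLCP is well posed, $\Phi^q(x,t)=0$, and $\nabla_x\Phi^q(x,t)$ is singular.*

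*Proof.* Write $e=(1,\dots,1)^T$. The function $s\mapsto\varphi_i(z+se)-s$ is concave and bounded, so it is constant.

For $n=7$, take a rational $N$ from Theorem 1. The smoothing $\Phi^0$ is concave, and $\nabla_x\Phi^0(x,t)$ depends only on $x/t$. Hence for every $t$ this Jacobian is singular at some point $\bar x$. Let $y=\Phi^0(\bar x,t)$ and $q^i_j=N^i_jy-y_i$. The new problem is well posed by (3), and
$$\Phi^q(x,t)=\Phi^0(x+y,t)-y .$$
Take $x=\bar x-y$.

For $n>7$, pad the rows with zeros and append the blocks $N^i=e_i^T$, $i>7$. The Jacobian only gains an identity block, and the same argument applies. □

Started at this point, Algorithm 1 of [20] with the smoothing (8) fails in its first step, however narrow its neighborhood is.

## 4. A regular smoothing in at most six variables

We now show that seven is the least dimension in which Theorem 1 can hold. We correct (2) by a function of the weights
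$$\lambda^i_j(x,t)=\frac{\exp(-W^i_j(x)/t)}{\sum_l\exp(-W^i_l(x)/t)} .$$
The Jacobian will then depend only on the vector $\lambda$ of weights, which ranges over a bounded set.

For a set $B$ of pairs with all $B^i$ nonempty, define
$$H_{B,i}(y)=\min_{j\in B^i}N^i_jy,\qquad S_{B,i}(y)=-\ln\sum_{j\in B^i}\exp(-N^i_jy),$$
$$L_B=\{d:N^i_jd=N^i_ld\text{ for all }i\text{ and all }j,l\in B^i\},\qquad k_B=n-\dim L_B .$$
Let $\lambda_B(y)$ have the entries $\exp(S_{B,i}(y)-N^i_jy)$ on $B$ and zero elsewhere. Put $X_B=\lambda_B(\Re^n)$.

**Lemma 4.** *(a) If $t_r\to0$ and $\lambda(x^r,t_r)\to\lambda^*$, then $\lambda^*\in X_B$ for some active set $B$.*

*(b) Let $B$ be an active set. If $dist(y^r,L_B)\to\infty$ and $\lambda_B(y^r)\to\lambda^*$, then $\lambda^*\in X_{B'}$ for some active set $B'\subsetneq B$.*

*Proof.* (a) Let $B$ be the support of $\lambda^*$. For $j\in B^i$, the quantity
$$\frac{W^i_l(x^r)-W^i_j(x^r)}{t_r}=\ln\frac{\lambda^i_j(x^r,t_r)}{\lambda^i_l(x^r,t_r)} \tag{9}$$
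is bounded if $l\in B^i$, and tends to $+\infty$ otherwise. So the linear system $W^i_j(x)=W^i_l(x)$, $j,l\in B^i$, has residual $O(t_r)$ at $x^r$. Since the range of an affine map is closed, this system is solvable. Its solution $p^r$ nearest to $x^r$ satisfies $\|x^r-p^r\|=O(t_r)$. By (9), $B(p^r)=B$ for large $r$. If $y$ is a limit point of $(x^r-p^r)/t_r$, then (9) also gives $\lambda^*=\lambda_B(y)$.

(b) Repeat this argument with $t_r=1$ and the linear functions $N^i_jy$, $(i,j)\in B$. Let $B'$ be the support of $\lambda^*$, and let $p^r$ be the projection of $y^r$ on $L_{B'}$. As before, $y^r-p^r$ is bounded and $\lambda^*\in X_{B'}$. Boundedness implies $B'\ne B$. For large $r$, the minima in $H_B(p^r)$ are attained exactly on $B'$. If $B=B(\bar x)$, it follows that $B'=B(\bar x+sp^r)$ for small $s>0$. □

**Lemma 5.** *Suppose $k\ge1$ and $\Gamma_k=0$. Let $h$ be a homogeneous homeomorphism of $\Re^k$, and let $\psi:\Re^k\to\Re^k$ be smooth. Assume that $\psi(y)-h(y)$ and $\psi(y)-\nabla\psi(y)y$ are bounded, and that $\nabla\psi$ is nonsingular outside a bounded set. Then $\psi$ is fillable.*

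*Proof.* We have $\|\psi(y)\|\to\infty$ as $\|y\|\to\infty$, and
$$\psi(y)^T\nabla\psi(y)y=\|\psi(y)\|^2+O(\|\psi(y)\|).$$
Choose $r_0$ so that, for $\|y\|\ge r_0$, this number is positive and $\nabla\psi(y)$ is nonsingular. Beyond radius $r_0$, the function $\|\psi\|$ then has positive derivative along every ray. Let $R_0=\max_{\|y\|\le r_0}\|\psi(y)\|$.

The restriction
$$\psi:\{y:\|\psi(y)\|>R_0\}\to\{w:\|w\|>R_0\}$$
is a proper local diffeomorphism, hence a covering. For $k\ge2$ its domain is connected, so the Jacobian determinant has constant sign. The number of sheets is therefore $|\deg\psi|=|\deg h|=1$. For $k=1$, the two half-lines go to different half-lines because $h$ is bijective. In both cases the restriction is a diffeomorphism.

By the implicit function theorem, $D=\{\|\psi\|\le R_0+1\}$ is a star body. The map $\psi$ sends $\partial D$ diffeomorphically onto a round sphere. Since $\Gamma_k=0$, this boundary map extends to a diffeomorphism of $D$ onto the corresponding ball. Combine the extension with $\psi$ outside $D$, and apply (T3). □

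**Theorem 2.** *Suppose that the GLCP is well posed and that $\Gamma_{k_B}=0$ for every irregular active set $B$. The second condition always holds if $n\le6$. Then there is a smooth map $E$ with compact support such that*
$$\Phi(x,t)=H(x,t)+tE(\lambda(x,t)) \tag{10}$$
*is an admissible smoothing. Moreover, there are $c,\bar t>0$ such that, for all $x,x'$ and $0<t\le\bar t$,*
$$\|\nabla_x\Phi(x,t)^{-1}\|\le c,\qquad\|\partial_t\Phi(x,t)\|\le c,\qquad\|\nabla_x\Phi(x,t)-\nabla_x\Phi(x',t)\|\le\frac ct\|x-x'\| . \tag{11}$$
*If all points are regular, one can take $E=0$.*

*Proof.* We first consider an arbitrary smooth $E$ with compact support. Then (10) is a smoothing, because (2) is one. Let $M(\lambda)$ have the rows $M_i(\lambda)=\sum_j\lambda^i_jN^i_j$, and let $K(\lambda)$ have the rows $\lambda^i_j(M_i(\lambda)-N^i_j)$. Differentiation gives $t\nabla_x\lambda=K(\lambda)$ and
$$\nabla_x\Phi=M_E(\lambda):=M(\lambda)+\nabla E(\lambda)K(\lambda), \tag{12}$$
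$$\partial_tH_i=\sum_j\lambda^i_j\ln\lambda^i_j,\qquad t\,\partial_t\lambda^i_j=\lambda^i_j\Big(\sum_l\lambda^i_l\ln\lambda^i_l-\ln\lambda^i_j\Big). \tag{13}$$
The right sides in (13) are bounded, and $M_E$ is smooth. This proves the last two estimates in (11).

For an active set $B$, put $\Psi_B=S_B+E\circ\lambda_B$. The same computations apply to $t\Psi_B(y/t)$. At $t=1$ they show that $\nabla\Psi_B(y)=M_E(\lambda_B(y))$, and that
$$\Psi_B(y)-H_B(y)\quad\text{and}\quad\Psi_B(y)-\nabla\Psi_B(y)y\quad\text{are bounded.} \tag{14}$$

Next we construct $E$ so that $M_E$ is nonsingular on $X_B$ for every active set $B$. Start with $E=0$, and treat the finitely many active sets in order of nondecreasing cardinality. When $B$ is treated, we add to $E$ a smooth map $E_B$ with compact support in
$$O_B=\{\lambda:\lambda^i_j>0\text{ for all }(i,j)\in B\}.$$
The set $X_{B'}$ meets $O_B$ only if $B\subset B'$. So this step does not change $M_E$ on the sets treated earlier.

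If $B$ is regular, take $E_B=0$. No irregular active set is contained in $B$, so $M_E=M$ on $X_B$. These matrices are nonsingular by Definition 2.

Let $B=B(\bar x)$ be irregular, and write $L=L_B$. For small $y$ we have $H(\bar x+y)=H(\bar x)+H_B(y)$. Since $H$ is a homeomorphism and $H_B$ is homogeneous, $H_B$ is a homeomorphism. All matrices in $\kappa(\bar x)$ restrict to the same linear map $A$ on $L$, and
$$H_B(y+d)=H_B(y)+Ad,\qquad\Psi_B(y+d)=\Psi_B(y)+Ad,\qquad d\in L. \tag{15}$$
In particular, $A$ is injective on $L$. As $B$ is irregular, this forces $k_B\ge1$.

Put $V=L^\perp$ and $V'=(AL)^\perp$, and let $\pi$ be the orthogonal projection on $V'$. Define $h=\pi H_B|_V$ and $\psi=\pi\Psi_B|_V$. By (15), $h:V\to V'$ is a homogeneous homeomorphism, and $\nabla\psi(y)$ is nonsingular exactly when $\nabla\Psi_B(y)$ is. Lemma 4(b) and the earlier steps show that this is the case outside a bounded subset of $V$. By (14) and Lemma 5, there is a diffeomorphism $\hat\psi:V\to V'$ such that $\hat\psi-\psi$ has compact support.

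The logarithms of the ratios of the positive weights in each block of $\lambda_B(y)$ are the numbers $(N^i_l-N^i_j)y$, $j,l\in B^i$. They determine $y\in V$ linearly. Hence there is a smooth map $\eta:O_B\to V$ with $\eta(\lambda_B(y))=y$ on $V$. Choose a smooth function $\chi$, with compact support in $O_B$, that equals $1$ on $\lambda_B(\operatorname{supp}(\hat\psi-\psi))$. Set
$$E_B=\chi\cdot\big((\hat\psi-\psi)\circ\eta\big).$$
Adding $E_B$ to $E$ replaces $\psi$ by $\hat\psi$. So $M_E$ becomes nonsingular on $X_B=\lambda_B(V)$, and the construction is complete.

Suppose that the first estimate in (11) fails for all $c$ and $\bar t$. Then the least singular value of $M_E(\lambda(x^r,t_r))$ tends to zero along a sequence with $t_r\to0$. Pass to a convergent subsequence of the weights. By Lemma 4(a), $M_E$ is singular at a point of some $X_B$, which is a contradiction.

Finally, let $\bar x$ be regular. Each irregular $B$ contains a pair $(i,j)\notin B(\bar x)$. The weight $\lambda^i_j(x,t)$ tends to zero as $(x,t)\to(\bar x,0)$, whereas it is bounded away from zero on the support of $E_B$. Thus $\Phi(x,t)=H(x,t)$ near $(\bar x,0)$, and $\Phi$ is admissible. □

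**Corollary 2.** *The least $n$ for which some well-posed GLCP has no admissible, uniformly regular smoothing is $7$. Among well-posed GLCPs in $n$ variables with finitely many irregular points, such a smoothing always exists if and only if $\Gamma_n=0$.*

*Proof.* If $B=B(\bar x)$, then $B(\bar x+d)=B$ for small $d\in L_B$. So an isolated irregular point has $k_B=n$. Both statements now follow from (T1) and Theorems 1 and 2. □

For example, the second statement fails in dimensions $7$ to $11$ and holds again in dimension $12$.

**Corollary 3.** *Under the hypotheses of Theorem 2, run Algorithm 1 of [20] with $\Phi$ in place of (2). Take any $x^0$, any $t_0\in(0,\min\{1,\bar t\}]$ and any $\beta>\|\Phi(x^0,t_0)\|/t_0$. With zero stopping tolerance, the iterates reach the solution or converge to it R-linearly.*

*Proof.* This is the argument of [20, Theorem 4]. If $\|\Phi(x,t)\|\le\beta t$, then by (11) the Newton step $\Delta x$ satisfies
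$$\|\Phi(x+h\Delta x,t)\|\le\left(1-h+c^3\beta h^2/2\right)\beta t,\qquad0\le h\le1 .$$
So the line search, which requires the bound $(1-\sigma h)\beta t$ for a fixed $\sigma\in(0,1)$, accepts a step $h\ge\bar h>0$. By the bound on $\partial_t\Phi$, every reduction of $t$ to $(1-\nu)t$ with $\nu\le\sigma\bar h\beta/(\beta+c)$ is then accepted. Hence $t_k$ decreases geometrically. Since $\|H(x^k)\|=O(t_k)$ and $H^{-1}$ is Lipschitz, the claim follows. □

## 5. Smoothings that depend continuously on the data

We now drop concavity and consistency. We require instead that the smoothing vary continuously with the data, as (2) does. Further facts from topology are needed.

Let $\pi^s_8$ be the eighth stable homotopy group of spheres, and let $J:\pi_8(SO)\to\pi^s_8$ be the $J$-homomorphism. Let $\mathcal G$ be the stable monoid of homotopy equivalences of spheres, and let $PL$ be the stable piecewise linear group.

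A proper continuous map $F:S^8\times\Re^d\to\Re^d$ has a Pontryagin–Thom class $\omega(F)\in\pi^s_8$. It is the framed bordism class of the zero set of a smooth uniform approximation that has $0$ as a regular value. The framing comes from the gradients and from the standard embedding $S^8\subset\Re^9$.

**(T4)** The class $\omega$ is unchanged by proper homotopies and by taking the product with an identity map. If $F$ is the homogeneous extension of a family of degree-one maps of $S^{d-1}$, then $\omega(F)$ is the class of this family under the isomorphism $\pi_8(\mathcal G)\cong\pi_8^s$ [16]. The standard sphere $S^8$, with any framing, represents an element of $\operatorname{im}J$ [12, Sect. 4].

**(T5)** The group $\pi^s_8$ has order $4$, the group $\pi_8(SO)$ has order $2$, and $\pi_8(\mathcal G/PL)\cong\mathbb Z$ [12,16,24].

**(T6)** Each element of $\pi_8(PL)$ is represented, for some $d$, by an orientation-preserving piecewise linear homeomorphism $(\theta,u)\mapsto(\theta,f(\theta,u))$ of $S^8\times S^{d-1}$. Its image in $\pi_8(\mathcal G)$ is the class of the family $f(\theta,\cdot)$. This is the theorem of Kuiper and Lashof [14] that piecewise linear microbundles come from sphere bundles, applied over $S^9$.

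We use the polyhedral spheres $Q=\partial[-1,1]^9$ and $U=\partial[-1,1]^d$, identified radially with the round ones.

**Lemma 6.** *For some $d$ there is a piecewise linear homeomorphism $(\theta,u)\mapsto(\theta,f(\theta,u))$ of $Q\times U$ such that the homogeneous extension $F:Q\times\Re^d\to\Re^d$ of $f$ in the variable $u$ has $\omega(F)\notin\operatorname{im}J$.*

*Proof.* In the exact sequence $\pi_8(PL)\to\pi_8(\mathcal G)\to\pi_8(\mathcal G/PL)$, the second map goes from a finite group to $\mathbb Z$. It is zero, so the first map is onto. Also, $\operatorname{im}J$ contains at most two of the four elements of $\pi_8^s$. Lift one of the other elements to $\pi_8(PL)$, and apply (T6) and (T4). □

**Theorem 3.** *There are an integer $n$ and vertical block matrices $N(\theta)$, $\theta\in Q$, with $n$ columns, fixed block sizes and entries affine in $\theta$, whose residuals $H_\theta$ for $q=0$ have the following properties.*

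*(i) Every $H_\theta$ is a bijection. The Lipschitz constants of $H_\theta$ and $H_\theta^{-1}$ are bounded uniformly in $\theta$.*

*(ii) Let $p\ge0$. Suppose that $\Psi:Q\times\Re^n\times\Re^p\to\Re^{n+p}$ and its Jacobian $\nabla_{(x,z)}\Psi$ are continuous, and that*
$$\sup_{\theta,x,z}\|\Psi(\theta,x,z)-(H_\theta(x),z)\|<\infty. \tag{16}$$
*Then there is a point at which $\Psi=0$ and $\nabla_{(x,z)}\Psi$ is singular.*

*Proof.* Take $f$ and $F$ from Lemma 6. Extend each $f_i$ to a continuous piecewise affine function on $\Re^{9+d}$ with finitely many pieces. Such a function is a difference of two concave piecewise affine functions. Indeed, it becomes concave when we subtract a large multiple of the sum of the distances to the hyperplanes separating its pieces.

Thus $f_i=\alpha_i-\gamma_i$, where $\alpha_i$ and $\gamma_i$ are minima of finitely many terms $a^Tu-b(\theta)$ with $b$ affine. By subtracting one constant from all terms, we may assume that $b(\theta)\ge\|a\|_1+1$ on $Q$. In $\alpha_i$ and $\gamma_i$, replace each term by
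$$a^Tu-b(\theta)\|u\|_\infty=\min_{l,\pm}\left(a^Tu\pm b(\theta)u_l\right),$$
and call the results $A_i(\theta,u)$ and $C_i(\theta,u)$. These are minima of linear functions of $u$ whose coefficients are affine in $\theta$. They satisfy
$$A-C=F,\qquad A_i\le-\|u\|_\infty,\qquad C_i\le-\|u\|_\infty . \tag{17}$$

We remove the subtraction by adding variables, a device also used in [10, Example 6]. Let $n=2d$ and $x=(v,w)$, and put
$$H_\theta(v,w)=\big(w+A(\theta,v-w),\ w+C(\theta,v-w)\big). \tag{18}$$
By (17), the $i$th component of (18) is at most $x_i$. Including $x_i$ in its minimum therefore changes nothing. So (18) is the residual of a GLCP with $q=0$ and a matrix $N(\theta)$ of the stated form.

With the shear $T(u,w)=(u+w,w)$ we have
$$T^{-1}H_\theta T(u,w)=\big(F(\theta,u),\ w+C(\theta,u)\big). \tag{19}$$
This map is a bijection. The inverse of $F(\theta,\cdot)$ is the homogeneous extension of the inverse piecewise linear family. It has a representation like (17), and so is Lipschitz uniformly in $\theta$. This proves (i).

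Deforming $T$ to the identity through shears, and scaling $C$ to zero in (19), are proper homotopies. Hence the family $H_\theta$ has the class $\omega(F)$. By (16), the straight homotopy from $\Psi$ to $(H_\theta(x),z)$ is also proper. So (T4) gives
$$\omega(\Psi)=\omega(F)\notin\operatorname{im}J. \tag{20}$$

Suppose that $\nabla_{(x,z)}\Psi$ is nonsingular at every zero of $\Psi$. Choose a closed ball $D\subset\Re^{n+p}$ such that $\|\Psi\|\ge1$ outside $S^8\times D$. By compactness there is a $\delta\in(0,1)$ such that the least singular value of this Jacobian is at least $2\delta$ wherever $\|\Psi\|\le\delta$. Approximate $\Psi$ uniformly within $\delta$ by a smooth map $\tilde\Psi$, whose Jacobian in $(x,z)$ is also within $\delta$ of that of $\Psi$ on $S^8\times D$.

The zero set $Z$ of $\tilde\Psi$ is compact, and $\nabla_{(x,z)}\tilde\Psi$ is nonsingular on it. So $Z$ is a smooth manifold, and its projection to $S^8$ is a covering. Since $S^8$ is simply connected, each component of $Z$ is diffeomorphic to the standard $S^8$. By (T4), the class $\omega(\Psi)=\omega(\tilde\Psi)$ is a sum of elements of $\operatorname{im}J$. This contradicts (20). □

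**Remark.** Consider any rule that assigns a smoothing to each well-posed GLCP, with an error constant that is locally bounded in the data. Fix $t>0$, and suppose that $\Phi(x,t)$ and $\nabla_x\Phi(x,t)$ are jointly continuous in $(N,q,x)$. By Theorem 3, the smoothing path of some member of the family has a singular point at level $t$. By contrast, the single formula (2) has no singular point for any vertical block $P_0$-matrix.

## 6. Concluding remarks

With a small initial parameter, the global linear convergence proved by Peng and Lin extends to every well-posed GLCP in at most six variables, once (2) is suitably corrected. In seven variables, no admissible smoothing can guarantee the nonsingularity on which their analysis rests. Over all dimensions, no smoothing rule that is continuous in the above sense can guarantee it, even on the smoothing path alone.

These results have limits. The examples are degenerate, in that all rows are active at one point. They produce singular Jacobians, but they do not show that an algorithm fails from typical starting points. They also leave room for smoothings that are both inadmissible and discontinuous in the data. The correction in Theorem 2 is an existence result, and we give no efficient way to compute it.

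Two questions remain open. The correction need not be concave, so the least dimension in which all *concave* smoothings can fail may be smaller than seven. It would also be interesting to know how few rows suffice in Theorem 1.
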